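\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\xc}{xc}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Compact Extended Formulations for Mixed-Integer Hulls\\ with Few Integer Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct extended formulations for the mixed-integer hull $\conv(K\cap(\Z^n\times\R^d))$ when $n$ is fixed and $d$ is arbitrary. If the integer variables range over $[0,N]$, disjunctive programming uses $(N+1)^n$ copies of $K$. We show that $(\log N)^{O(1)}$ copies suffice for every compact convex set $K$, up to any fixed integrality tolerance. For integer systems $Az\le b$ in which $A$ has bounded subdeterminants, the construction is exact. The mixed-integer hull then has an extended formulation of size polynomial in the number of rows and columns of $A$, independently of $b$. In both results the degree of the polynomial is an absolute constant.
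\end{abstract}

\noindent\textbf{\textit{Keywords---}} Mixed-integer hull, extended formulation, subdeterminants, disjunctive programming

\section{Introduction}

For a convex set $K\subseteq\R^n\times\R^d$, we look for short descriptions of the mixed-integer hull $K_{MI}=\conv(K\cap(\Z^n\times\R^d))$. If $K$ is a rational polyhedron and $n$ is fixed, Lenstra's algorithm~\cite{lenstra} optimizes over this hull in polynomial time. For $d=0$ the hull also has polynomially many vertices~\cite{chkm}. Hildebrand, Oertel, and Weismantel~\cite{how} extended this to fixed $n+d$, and to polytopes given by their vertices. For inequality descriptions with varying $d$, they found a polytope with one integer variable and subdeterminants at most two whose mixed-integer hull has exponentially many vertices and facets. They left open whether this hull has an extended formulation of polynomial size~\cite[Example~3 and Remark~4]{how}.

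Two general constructions are known. If the integer variables lie in $[0,N]$, Balas' theorem~\cite{balas} describes $K_{MI}$ with one copy of $K$ for each of the $(N+1)^n$ fibers. This is exponential in the encoding size even for $n=1$. Cevallos, Weltge, and Zenklusen~\cite{cwz} need only $(1+n/\delta)^{O(n)}$ copies, but allow an error of $\delta$ times the width of the hull in each direction. Their guarantee therefore detects the rounding of a variable only when $\delta$ is of order $1/N$. Other results require special structure, such as totally unimodular systems with two nonzeros per row~\cite{cdew,disumma}, or concern relaxations such as the split closure of a two-row system~\cite{bn26}. Efficient optimization does not settle the matter. It yields a Minkowski difference of two small formulations~\cite{kkt}, but in general not a single one~\cite{rothvoss}.

In Section~\ref{sec:reduction}, we construct a formulation with polylogarithmically many copies of $K$. We prove that it implies every inequality that has a certain kind of branching proof, which we call a chain. In Section~\ref{sec:chains}, we obtain chains by a recursion on flat directions.

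In Section~\ref{sec:tolerance}, we apply this to arbitrary convex sets. We allow an integrality tolerance, as mixed-integer solvers do, and define
$$
K_{MI}^{\epsilon}=\conv\{(x,y)\in K:\ \|x-k\|_\infty\le\epsilon\text{ for some }k\in\Z^n\}.
$$
The tolerance is absolute, and the constraint $(x,y)\in K$ is not relaxed. A \emph{formulation with $R$ copies of $K$} expresses a set as a projection of the intersection of $\cone(\{1\}\times K)^R$ with an affine subspace. If $K$ is a polytope given by $m$ inequalities, this is a linear extended formulation with $(m+1)R$ inequalities.

\begin{theorem}[Mixed-integer hull up to a tolerance]\label{thm:tolerance}
Let $K\subseteq[0,2^L]^n\times\R^d$ be compact and convex, and let $0<\epsilon\le\frac12$. There is a set $Q$ with
$$
K_{MI}\subseteq Q\subseteq K_{MI}^{\epsilon}
$$
that has a formulation with at most $L^{c}\,\epsilon^{-c_n\log L/\log\log L}$ copies of $K$. Here $c$ is an absolute constant and $c_n$ depends only on $n$. The equations of the formulation depend only on $n,d,L$, and $\epsilon$.
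\end{theorem}

For fixed $n$ and $\epsilon$ this is $L^{c+o(1)}$ copies, compared with more than $2^{nL}$ in Balas' formulation.

In Section~\ref{sec:exact}, we show that no tolerance is needed if the faces of the polytope project to polytopes with small integer normals. The main consequence is the following.

\begin{theorem}[Mixed-integer hull from bounded subdeterminants]\label{thm:subdet}
Let $P=\{z\in\R^{n+d}:Az\le b\}$ with $A\in\Z^{m\times(n+d)}$ and $b\in\Z^m$. If all subdeterminants of $A$ are at most $\Delta$ in absolute value, then $P_{MI}$ has an extended formulation with $O_{n,\Delta}((m+d)^c)$ inequalities, where $c$ is an absolute constant.
\end{theorem}

The question of~\cite{how} concerns one family with $n=1$ and $\Delta=2$, so its answer is positive. We also obtain exact formulations for polytopes with one integer variable whose vertices have bounded denominators in that variable, and for two-stage stochastic integer programs. We make no claim of exactness for arbitrary rational polytopes, and we have not tried to optimize the constants.

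Several ingredients come from earlier work. The formulation is of Sherali--Adams type~\cite{sa}, and its design follows the correspondence between formulations and randomized protocols~\cite{ffgt}. Comparing two integers by hashing their prefixes is a standard protocol~\cite{nisan}. Our hash is a tensor power of a Reed--Solomon code, and linear certificates for the distance of a code appear in~\cite{fwk}. We represent integers by repeated reflection, as in~\cite{btn,kp}; see also the use of Gray codes in~\cite{vn}. The recursion follows~\cite{lenstra}, and the use of conformal decompositions follows~\cite{cgst,msw}. The key step here is a comparison protocol whose error bound is itself implied by a small linear system, so that its errors can be charged to the slack of the inequality being derived.

\paragraph{Notation:}
We write $z=(x,y)\in\R^n\times\R^d$, and $\proj_x$ is the projection onto $x$. The indicator of a set or condition $S$ is $[S]$. The least number of inequalities in an extended formulation of $P$ is $\xc(P)$; it is subadditive under Minkowski sums. Throughout, $L\ge16$ is an integer and logarithms are binary. The constants $c$ and $c_n$ may differ between statements.

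\section{Reduction to chains of inequalities}\label{sec:reduction}

Let $K\subseteq[0,2^L]^n\times\R^d$ be nonempty, compact, and convex. Let $\Omega\subseteq\Z^n$ be a finite set containing $\{0,\dots,2^L\}^n$, and let $\cF$ be a family of subsets of $\Omega$ with $\Omega\in\cF$. Consider the vector space of functions on $\Omega\times\R^d$ spanned by the products $[S](x)\,\ell(x,y)$ with $S\in\cF$ and $\ell$ affine. We define $K[\cF]$ as the set of points $(E(z_1),\dots,E(z_{n+d}))$, where $E$ ranges over the linear functionals on this space that satisfy
\begin{equation}\label{eq:E}
E(1)=1,\qquad E([S]\,\ell)\ge0\quad\text{for all }S\in\cF\text{ and all affine }\ell\text{ with }\ell\ge0\text{ on }K.
\end{equation}
The functional is determined by the vectors $(E([S]),E([S]z))$, and the inequalities in~\eqref{eq:E} say that these vectors lie in $\cone(\{1\}\times K)$. Conversely, such vectors define a functional exactly when they satisfy the linear dependencies among the functions $[S]$ and $[S]z_j$. Hence $K[\cF]$ has a formulation with $|\cF|$ copies of $K$, and its equations do not depend on $K$.

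Evaluation at a mixed-integer point of $K$ satisfies~\eqref{eq:E}, so $K_{MI}\subseteq K[\cF]\subseteq K$. If $\cF$ contains all singletons, we recover Balas' formulation and $K[\cF]=K_{MI}$. We will find a much smaller family that still captures the following proofs of validity.

Let $f\colon\R^n\to\R\cup\{\infty\}$, let $t,B$ be positive integers, and let $r\in\Z^n$. A \emph{$(t,B)$-chain for $f$ at $r$} consists of weights $\gamma_1,\dots,\gamma_s>0$, where $0\le s\le n$, and functions
$$
u_i(x)=h_i^T(x-r)/t-k_i,\qquad h_i\in\Z^n,\quad\|h_i\|_1\le B,\quad k_i\in\Z,
$$
such that, on all of $\R^n$,
\begin{align}
f&\ge\gamma_i\bigl(|u_i|-\tfrac34\bigr)-B\sum_{j<i}\gamma_j|u_j|\qquad(i=1,\dots,s),\label{eq:chain1}\\
f&\ge-B\sum_{j\le s}\gamma_j|u_j|.\label{eq:chain2}
\end{align}
A chain proves that $f\ge0$ on $r+t\Z^n$. Indeed, the $u_i$ are integral there, and we use~\eqref{eq:chain1} for the first $i$ with $u_i\ne0$, or~\eqref{eq:chain2} if there is none.

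The formulation will only guess this first index. In the next lemma, $\chi_o(g)$ should be read as the probability of guessing that $o$ is the first position at which $g$ differs from $g^*$.

\begin{lemma}[Locating the first difference]\label{lem:first}
Let $M\ge16$ and $0<\eta\le\frac12$. There is a family $\cS$ of at most $M^c\eta^{-c\log M/\log\log M}$ subsets of $\{0,1\}^M$ whose indicators generate a cone $\cC$ with the following property. Let $g^*\in\{0,1\}^M$ and $\delta_p(g)=[g_p\ne g_p^*]$. Then there are $\chi_1,\dots,\chi_M,\chi_\infty\in\cC$ with sum $1$ such that, for $p=1,\dots,M$,
\begin{equation}\label{eq:first}
\chi_p=\delta_p\chi_p\qquad\text{and}\qquad\delta_p\Bigl(\eta-\sum_{o>p}\chi_o\Bigr)\in\cC,
\end{equation}
where the sum includes $o=\infty$.
\end{lemma}

\begin{proof}
Let $\beta=\lceil\sqrt{\log M}\,\rceil$ and $D=\lceil\log M/\log\beta\rceil$, so that $\beta+D=O(\log M/\log\log M)$. Let $q$ be the least prime with $q\ge2D^2\beta^2/\eta$. We pad all strings with zeros to length $\beta^D$ and identify the positions, from left to right, with the leaves of the complete $\beta$-ary tree of height $D$.

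For $\alpha,\alpha'\in\mathbb F_q^D$ we define functions of $g$ with values in $\mathbb F_q$. At a leaf $p$ put $H_p=g_p$. At a node $v$ of height $i\ge1$ with children $v_1,\dots,v_\beta$ put
$$
H_v=\sum_{l=1}^{\beta}\alpha_i^{\,l-1}H_{v_l},\qquad H'_{v_j}=\sum_{l<j}(\alpha'_i)^{l-1}H_{v_l}\quad(j=1,\dots,\beta).
$$
A \emph{view} is specified by $\alpha$, $\alpha'$, an inner node $v$, and a position $p$. It consists of the values $H_w,H'_w$ at the non-root nodes $w$ of the path from the root to $v$, the values $H_w$ at the children of $v$, and the bit $g_p$. Let $\cS$ contain all sets obtained by prescribing the values in one view. Then $|\cS|\le(\beta M)^2q^{4D+\beta+1}$. This gives the stated bound because $q\le(\log M)^{O(1)}/\eta$.

Fix $g^*$ and, for the moment, $\alpha$. Say that a node $w$ \emph{differs} if $H_w(g)\ne H_w(g^*)$, and let $\delta_w$ be the indicator of this event. With $\kappa=\beta^2/q$ and $\alpha'$ uniformly random, define for non-root $w$
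$$
\pi_w=(1-\kappa)\,\delta_w\,\Pr_{\alpha'}\bigl(H'_w(g)=H'_w(g^*)\bigr).
$$
For the children $w$ of a node $v$, the numbers $\pi_w$ are determined by the $H$-values of these children. The leftmost differing child, if there is one, has $\pi_w=1-\kappa$. Every other child has $\pi_w\le(1-\kappa)\beta/q$, since a nonzero polynomial of degree less than $\beta$ has fewer than $\beta$ roots. Hence $\sum_w\pi_w\le(1-\kappa)(1+\kappa)\le1$.

Let $\Pi_v$ be the product of the $\pi_w$ over the non-root nodes of the path from the root to $v$. Its factors involve distinct coordinates of $\alpha'$. Therefore $\Pi_v$ is the average over $\alpha'$ of a $[0,1]$-valued function of the values $H_w,H'_w$ on this path. This has the following consequence.
\begin{itemize}
\item[$(*)$] If $v$ is an inner node and $\psi\ge0$ is determined by one bit of $g$ and the $H$-values of the children of $v$, then $\Pi_v\psi$, $(1-\Pi_v)\psi$, and $\psi$ belong to $\cC$.
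\end{itemize}
Let a bar denote the average over $\alpha$. We set $\chi_p=\overline{\Pi_p}$ and $\chi_\infty=1-\sum_p\chi_p$. Then $\chi_p=\delta_p\chi_p$, so $\chi_p=0$ at the padded positions. Applying $(*)$ at the parent of $p$ gives $\chi_p\in\cC$. Also $\chi_\infty\in\cC$, because
$$
1-\sum_p\Pi_p=\sum_{v\text{ inner}}\Pi_v\Bigl(1-\sum_{w\text{ child of }v}\pi_w\Bigr).
$$

It remains to prove the error bound. Fix $p$, and write $\phi\succeq\phi'$ if $\delta_p(\phi-\phi')\in\cC$. Let $v^i$ be the ancestor of $p$ at height $i$, with $v^0=p$. Let $\Sigma_i$ be the sum of $\Pi_v$ over $v=v^i$ and all nodes $v$ of height $i$ to the left of $v^i$. We claim that, for each $\alpha$ and $i=1,\dots,D$,
\begin{equation}\label{eq:descent}
\Sigma_{i-1}\succeq(1-\kappa)\Sigma_i-(1-\delta_{v^{i-1}}).
\end{equation}
A node $v$ to the left of $v^i$ contributes $\Pi_v\,\delta_v\bigl(\sum_w\pi_w-(1-\kappa)\bigr)$ to the difference of the two sides. Here $w$ runs over the children of $v$, and we used $\Pi_v=\Pi_v\delta_v$. A differing node has a differing child, so $(*)$ applies to this term. The rest of the difference is
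$$
\Pi_{v^i}\Bigl(\sum_w\pi_w-(1-\kappa)+1-\delta_{v^{i-1}}\Bigr)+(1-\Pi_{v^i})(1-\delta_{v^{i-1}}),
$$
where $w$ runs over $v^{i-1}$ and its left siblings. The large bracket is nonnegative, so $(*)$ applies again. This proves~\eqref{eq:descent}. Since $\Sigma_D=1$, iterating it gives
\begin{equation}\label{eq:descent2}
\Sigma_0\succeq1-D\kappa-\sum_{i=0}^{D-1}(1-\delta_{v^i}).
\end{equation}

Now fix $\alpha_1,\dots,\alpha_{i-1}$. By counting roots, the average of $\delta_{v^i}$ over $\alpha_i$ is at least $\delta_{v^{i-1}}-\beta/q$. Both quantities are determined by the $H$-values of the children of $v^i$. Hence $(*)$ gives $\overline{\delta_{v^i}}\succeq\overline{\delta_{v^{i-1}}}-\beta/q$. Since $\delta_{v^0}=\delta_p\succeq1$, we obtain $\overline{\delta_{v^i}}\succeq1-i\beta/q$. Averaging~\eqref{eq:descent2} yields
$$
\sum_{o\le p}\chi_o=\overline{\Sigma_0}\succeq1-D\kappa-D^2\beta/q\succeq1-\eta,
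$$
which proves~\eqref{eq:first}.
\end{proof}

Two nearby integers can differ in a high binary digit. We therefore need an expansion of their difference in which little cancellation occurs. For $X\in\{0,\dots,2^{L'}-1\}$, let $X_0,\dots,X_{L'-1}$ be its binary digits and put $X_{L'}=0$. Its \emph{Gray digits} are $G_j(X)=(X_j+X_{j+1})\bmod2$ for $0\le j<L'$.

\begin{lemma}[Expansion by reflections]\label{lem:fold}
Fix $k\in\{0,\dots,2^{L'}-1\}$. There are constants $\omega_j>0$ such that the functions
$$
\tau_j(X)=\omega_j\,(2X_j-1)\,[G_j(X)\ne G_j(k)]
$$
satisfy $X-k=\sum_j\tau_j$. Furthermore, let $0\le J<L'$ and $\sigma\in\{-1,1\}$. On the set where $\sigma\tau_J>0$, the function
\begin{equation}\label{eq:fold}
\sigma\sum_{j\le J}\tau_j-\frac34-\frac1{40}\sum_{j\le J}|\tau_j|
\end{equation}
equals a sum of nonnegative functions, each of which depends on at most two binary digits of $X$.
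\end{lemma}

\begin{proof}
Let $I_j$ be the interval of integers that agree with $X$ in all binary digits from $j$ upwards, and let $\xi_j$ be the midpoint of $I_{j+1}$. Start with $k^{(L')}=k$. Let $k^{(j)}=k^{(j+1)}$ if this number lies in $I_j$. Otherwise let $k^{(j)}$ be its mirror image in $\xi_j$. Then $k^{(j)}\in I_j$, and so $k^{(0)}=X$.

The reflection in $\xi_j$ complements the digits $0,\dots,j$. Hence the digits $0,\dots,j+1$ of $k^{(j+1)}$ either all agree with those of $k$ or all disagree with them. It follows that step $j$ is a reflection exactly when $G_j(X)\ne G_j(k)$, and that $\omega_j:=2|k^{(j+1)}-\xi_j|$ does not depend on $X$. A reflection moves upwards exactly when $X_j=1$. Thus $\tau_j=k^{(j)}-k^{(j+1)}$, which gives the first claim.

Suppose that $\sigma\tau_J>0$. Then $\xi_J$ separates $k^{(J+1)}$ from $X$, so
$$
R:=\sigma\sum_{j\le J}\tau_j=|X-k^{(J+1)}|\ge1.
$$
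The reflections never increase the distance to $X$. Therefore, if $j\le J$ and $\tau_j\ne0$, then $|\xi_j-X|<R$ and $|\tau_j|<2R$. If in addition $j<J$, then $2^j\le|\xi_j-\xi_J|<2R$, because $\xi_j+\frac12$ is an odd multiple of $2^j$ and $\xi_J+\frac12$ is an even one. Since $|\tau_j|<2^{j+1}$, we get $\sum_{j\le J}|\tau_j|\le2R+8R$. Hence~\eqref{eq:fold} is at least $\frac34(R-1)\ge0$.

The condition $\sigma\tau_J>0$ fixes $X_J$ and $X_{J+1}$ and leaves the other digits free. Under this condition,~\eqref{eq:fold} has the form $C+\sum_{j<J}\phi_j(X_j,X_{j+1})$ with $C$ constant. Let $\mu_j(X_j)$ be the minimum of $\sum_{i<j}\phi_i$ over $X_0,\dots,X_{j-1}$, with $\mu_0=0$. Then~\eqref{eq:fold} equals
$$
\bigl(C+\mu_J(X_J)\bigr)+\sum_{j<J}\bigl(\mu_j(X_j)+\phi_j(X_j,X_{j+1})-\mu_{j+1}(X_{j+1})\bigr).
$$
The first term is a constant, namely the minimum of~\eqref{eq:fold} on the set, and so it is nonnegative. The others are nonnegative by the definition of $\mu_{j+1}$.
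\end{proof}

\begin{theorem}[Inequalities from chains]\label{thm:core}
For integers $2\le t\le B$ there is a family $\cF$, depending only on $n,L,t,B$, with
$$
|\cF|\le L^cB^{c_n\log L/\log\log L}
$$
and the following property. Let $\ell$ be affine, and suppose that $\ell(x,y)\ge f(x)$ on $K$ for a function $f$ that has a $(t,B)$-chain at every $r\in\Z^n$. Then $\ell\ge0$ on $K[\cF]$.
\end{theorem}

\begin{proof}
Put $N=2^L$. If $B>N$, we take $\Omega=\{0,\dots,N\}^n$ and its singletons. This suffices since $f\ge0$ on $\Z^n$. So assume that $B\le N$.

For $r\in\{0,\dots,t-1\}^n$ let $\Omega_r=r+t\{0,\dots,2N-1\}^n$, and let $\Omega$ be the union of these disjoint sets. For $h\in\Z^n$ with $\|h\|_1\le B$, the function
$$
X^h(x)=h^T(x-r)/t+2BN
$$
maps $\Omega_r$ into $\{0,\dots,4BN\}$. We write its values with $L'=2L+3$ digits. A list of $n$ such vectors $h$ defines a string $g(x)$ of length $M=nL'$ by concatenating the Gray digits of the numbers $X^h(x)$, each starting with its most significant digit. Let $\theta=1/(80nB)$ and $\eta=\theta^n$, and take $\cS$ and $\cC$ from Lemma~\ref{lem:first}.

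The family $\cF$ consists of $\Omega$, the sets $\{x\in\Omega_r:g(x)\in S\}$ for all $r$, all lists, and all $S\in\cS$, and the subsets of these sets obtained by prescribing up to three binary digits of any of the numbers $X^h$. Thus
$$
|\cF|\le1+t^n(2B+1)^{n^2}\bigl(1+2L'(2B+1)^n\bigr)^3|\cS|,
$$
which gives the stated bound.

Let $E$ satisfy~\eqref{eq:E} and fix $r$. From now on we restrict all functions to $\Omega_r\times\R^d$ and extend them by zero. It suffices to show $E(\ell)\ge0$ with this convention, since we can then sum over $r$. Call a function \emph{certified} if it is a nonnegative combination of indicators of sets in $\cF$. For $\psi\in\cC$, the product of $\psi(g(x))$ with any nonnegative function of three binary digits is certified. This includes $\psi=1$. If $\phi$ is certified, then $E(\phi)\ge0$, and $E(\phi\ell')\ge0$ for every affine $\ell'$ that is nonnegative on $K$.

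Take a chain at $r$. We may assume that $|k_i|\le2BN$ for all $i$. Otherwise $|u_i|\ge1$ on $K$, and the chain can be cut off before $i$ while~\eqref{eq:chain1} and~\eqref{eq:chain2} remain true on $K$. If $s=0$, then $\ell\ge0$ on $K$ and we are done.

Apply Lemma~\ref{lem:fold} to $X^{h_i}$ and $k_i+2BN$. This gives $u_i=\sum_j\tau_{(i,j)}$ on $\Omega_r$. We order the positions $p=(i,j)$ by increasing $i$ and then by decreasing $j$. Let $\delta_p$ indicate that the two Gray digits at position $p$ differ, and put
$$
\rho_{(i,j)}=\gamma_i|\tau_{(i,j)}|,\qquad T_i=\sum_jE(\rho_{(i,j)})\ge0.
$$
Note that $\rho_p$ is a positive constant times $\delta_p$. Choose $i_0$ to maximize $\theta^iT_i$. Then
\begin{equation}\label{eq:choice}
T_i\le\theta T_{i_0}\quad(i<i_0),\qquad\eta T_i\le\theta T_{i_0}\quad(i\ge i_0).
\end{equation}
We use Lemma~\ref{lem:first} for the list $h_{i_0},\dots,h_s$, padded with zero vectors. The target $g^*$ consists of the Gray digits of the numbers $k_i+2BN$, with $k_i=0$ in the padding. The padded positions never differ. We thus obtain certified functions $\chi_o$ with sum one, where $o=\infty$ or $o=(i,J)$ with $i_0\le i\le s$.

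Fix such an $o=(i,J)$ and a sign $\sigma$. Put $\chi_{o,\sigma}=\chi_o\cdot[2X^{h_i}_J-1=\sigma]$. This function vanishes unless $\sigma\tau_o>0$. By~\eqref{eq:chain1} and the minimax theorem on $K\times[-B,B]^{i-1}$, there are $\lambda_1,\dots,\lambda_{i-1}\in[-B,B]$ such that
$$
\ell\ge\ell_{o,\sigma}:=\gamma_i\bigl(\sigma u_i-\tfrac34\bigr)+\sum_{j<i}\lambda_j\gamma_ju_j\quad\text{on }K.
$$
Hence $E(\chi_{o,\sigma}\ell)\ge E(\chi_{o,\sigma}\ell_{o,\sigma})$. Moreover, the function
$$
\chi_{o,\sigma}\Bigl(\ell_{o,\sigma}+B\sum_{p<o}\rho_p-\frac1{40}\sum_{j\le J}\rho_{(i,j)}\Bigr)
$$
is certified. To see this, expand $u_1,\dots,u_i$ into the $\tau_p$. For $p<o$, the term of $\ell_{o,\sigma}$ at $p$ together with $B\rho_p$ is a nonnegative function of two digits. The remaining terms form $\gamma_i$ times~\eqref{eq:fold}. The sign condition accounts for the third digit. Summing over $\sigma$ gives
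\begin{equation}\label{eq:outcome}
E(\chi_o\ell)\ge\frac1{40}\sum_{j\le J}E(\chi_o\rho_{(i,j)})-B\sum_{p<o}E(\chi_o\rho_p).
\end{equation}
In the same way,~\eqref{eq:chain2} gives $E(\chi_\infty\ell)\ge-B\sum_pE(\chi_\infty\rho_p)$.

We add these inequalities over all $o$, and drop the nonnegative first sum in~\eqref{eq:outcome} when $i>i_0$. Using~\eqref{eq:first} and then~\eqref{eq:choice}, we obtain
\begin{align*}
E(\ell)&\ge\frac1{40}\sum_{p=(i_0,j)}E\Bigl(\rho_p\sum_{o\le p}\chi_o\Bigr)-B\sum_pE\Bigl(\rho_p\sum_{o>p}\chi_o\Bigr)\\
&\ge\frac{1-\eta}{40}\,T_{i_0}-B\sum_{i<i_0}T_i-B\eta\sum_{i\ge i_0}T_i
\ \ge\ \Bigl(\frac1{80}-nB\theta\Bigr)T_{i_0}=0.\qedhere
\end{align*}
\end{proof}

\begin{remark}
The equations of the formulation can be computed in time polynomial in $d$ and the bound on $|\cF|$. They are read off from the kernel of the Gram matrix of the functions $[S]$ and $[S]x_j$ on $\Omega$. Each set $S\subseteq\Omega_r$ of the family is recognized by a layered automaton that reads the digits of $(x-r)/t$, starting with the least significant ones. It stores a carry and the previous digit for each of $n+3$ numbers $X^h$. It also stores partial sums for the values of one view, which are $\mathbb F_q$-linear in the Gray digits. This requires $B^{O(n)}q^{O(D+\beta)}$ states per layer. Each entry of the Gram matrix is then found by dynamic programming on a product of two automata.
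\end{remark}

\section{Chains from flat directions}\label{sec:chains}

We now construct chains for two classes of functions. Let $a\ge2$ be an integer. An \emph{$a$-polytope} is a possibly empty polytope in $\R^n$ described by inequalities $h^Tx\le k$ with $h\in\Z^n$, $\|h\|_\infty\le a$, and $k\in\Z$. Let $f\colon\R^n\to\R\cup\{\infty\}$ be convex and nonnegative on $\Z^n$.
\begin{itemize}
\item We call $f$ \emph{$a$-robust} if it is finite and $a$-Lipschitz for $\|\cdot\|_\infty$, has bounded sublevel sets, and satisfies $f\ge-1$ on $\R^n$ and $f\ge1/a$ on $\Z^n$. In this case we set $\gamma(f)=1$.
\item We call $f$ \emph{$a$-tame} if $\dom f$ is an $a$-polytope and is the union of finitely many $a$-polytopes, called cells, on each of which $f$ is affine. In this case we set $\gamma(f)=\max\{0,-\inf f\}$.
\end{itemize}
In this section, a number is \emph{moderate} if its absolute value is at most $a^C$ for some $C$ depending only on $n$. We put $\hat a=n!\,a^n$.

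The hyperplanes $h^Tx=0$ with $h\in\Z^n\setminus\{0\}$ and $\|h\|_\infty\le a$ divide $\R^n$ into closed cones, each contained in an orthant. We call vectors \emph{conformal} if they lie in a common cone. The primitive integer vectors on the extreme rays are called \emph{generators}. By Cramer's rule their entries are at most $\hat a$ in absolute value. By Carath\'eodory's theorem, every vector is a nonnegative combination of at most $n$ conformal generators.

\begin{lemma}[Exchange inequality]\label{lem:exchange}
Let $f$ be $a$-tame, let $v,w$ be conformal, and let $p$ and $p+v+w$ lie in $\dom f$. Then
$$
f(p+v)+f(p+w)\le f(p)+f(p+v+w).
$$
\end{lemma}

\begin{proof}
For $\alpha,\beta\in[0,1]$ and integral $h$ with $\|h\|_\infty\le a$, the number $h^T(p+\alpha v+\beta w)$ lies between $h^Tp$ and $h^T(p+v+w)$. Hence $\phi(\alpha,\beta)=f(p+\alpha v+\beta w)$ is finite on the unit square. It is convex and continuous, and it is affine on each region of a finite arrangement of lines. These lines have normals $\pm(h^Tv,h^Tw)$, which we may choose componentwise nonnegative.

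Fix a generic $\alpha$ and increase $\beta$. Whenever we cross a line, the gradient of $\phi$ changes by a nonnegative multiple of its normal, by convexity. Thus $\partial_\alpha\phi(\alpha,0)\le\partial_\alpha\phi(\alpha,1)$ for all but finitely many $\alpha$. Integrating over $\alpha$ proves the claim.
\end{proof}

\begin{lemma}[Short flat direction]\label{lem:flat}
Let $f$ be $a$-robust or $a$-tame, and let $p$ minimize $f$, with $f(p)<0$. There are a moderate $W\ge1$ and a primitive $h\in\Z^n$ with $\|h\|_1\le W$ such that
\begin{equation}\label{eq:flat}
f(x)\ge\gamma(f)\bigl(|h^T(x-p)|/W-W\bigr)\qquad\text{for all }x\in\R^n.
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $f$ is robust. The convex body $\{f\le1/(2a)\}$ contains no integer point. By the flatness theorem~\cite[Section~VII.8]{barvinok}, its width in some primitive direction $h$ is at most a constant $\omega\ge1$ depending only on $n$. The body contains the cube of side length $1/a^2$ centered at $p$, so $\|h\|_1\le a^2\omega$.

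Write $|h^T(x-p)|=2\omega\lambda$. If $\lambda\ge1$, then $p+(x-p)/\lambda$ lies outside the body, and convexity gives $f(x)\ge\lambda/(2a)$. If $\lambda<1$, then $f(x)\ge-1\ge\lambda/(2a)-2$. Hence $W=4a^2\omega$ works.

Now let $f$ be tame and put $\gamma=\gamma(f)=-f(p)$. Call a generator $g$ \emph{slow} if $f(p+ng)\le-\gamma/2$. If there were $n$ linearly independent slow generators $g_j$, then $f$ would be negative on the parallelepiped $p+\sum_j[0,1]g_j$, which contains an integer point. So the slow generators span a proper subspace. By Cramer's rule there is a primitive $h$ of moderate norm that is orthogonal to all of them.

Let $x\in\dom f$, and write $x-p=\sum_j\lambda_jg_j$ with $\lambda_j\ge0$ and at most $n$ conformal generators. Repeated use of Lemma~\ref{lem:exchange} gives
$$
f(x)+\gamma\ge\sum_j\bigl(f(p+\lambda_jg_j)+\gamma\bigr).
$$
Every summand is nonnegative. If $g_j$ is not slow, its summand is at least $\gamma(\lambda_j-n)/(2n)$ by convexity. Let $\lambda$ be the sum of the $\lambda_j$ over these indices. Then $f(x)\ge\gamma(\lambda/(2n)-n/2-1)$ and $|h^T(x-p)|\le\|h\|_1\hat a\lambda$. This gives~\eqref{eq:flat}.
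\end{proof}

\begin{theorem}[Existence of chains]\label{thm:chains}
For each $n$ there is a positive integer $C$ with the following property. If $f$ is $a$-robust or $a$-tame and $t\ge a^C$ is an integer, then $f$ has a $(t,t^C)$-chain at every $r\in\Z^n$.
\end{theorem}

\begin{proof}
We use induction on $n$, and show in addition that all weights can be chosen to be at most $t\gamma$, where $\gamma=\gamma(f)$. If $f\ge0$, we take $s=0$. This covers $n=0$.

Otherwise take $p$, $h$, and $W$ from Lemma~\ref{lem:flat}. The primitive vector $h$ is the first row of a unimodular matrix $U$ such that $U$ and $U^{-1}$ have moderate entries. We pass to the coordinates $Ux$. The function stays in its class once $a$ is replaced by a moderate number, which we again call $a$. We may therefore assume that $h^Tx=x_1$.

Choose an integer $\xi\equiv r_1\pmod t$ with $|\xi-p_1|\le t/2$, and set
$$
u_1=(x_1-\xi)/t,\qquad\gamma_1=t\gamma/W.
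$$
For $C$ large enough we have $t\ge4W^2$. Then~\eqref{eq:flat} gives
$$
f\ge\gamma_1\bigl(|u_1|-\tfrac12\bigr)-\gamma W\ge\gamma_1\bigl(|u_1|-\tfrac34\bigr),
$$
which is~\eqref{eq:chain1} for $i=1$.

We claim that either the chain can end here, or every $x\in\dom f$ admits a point $x'$ with
\begin{equation}\label{eq:move}
x'_1=\xi,\qquad\|x-x'\|_\infty\le\hat a|x_1-\xi|,\qquad f(x')\le f(x)+\hat a\gamma|x_1-\xi|.
\end{equation}
If $f$ is robust, we obtain $x'$ by changing the first coordinate of $x$ to $\xi$. Let $f$ be tame, and put $\nu=\inf\{f(x):x_1=\xi\}$. The function $f(x)+\hat a\gamma|x_1-\xi|$ attains its minimum either on the hyperplane $x_1=\xi$ or at a vertex of a cell outside this hyperplane. The coordinates of such a vertex have denominators at most $\hat a$. Hence $|x_1-\xi|\ge1/\hat a$ there, and the function is nonnegative. This shows that
\begin{equation}\label{eq:slope}
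f(x)\ge\min\{0,\nu\}-\hat a\gamma|x_1-\xi|\qquad\text{for all }x.
\end{equation}
If $\nu\ge0$, this is~\eqref{eq:chain2} with $s=1$ and any $B\ge\hat aW$, so the chain ends.

If $\nu<0$, let $p'$ attain $\nu$ and write $x-p'$ as a nonnegative combination of conformal generators. Let $v$ be the sum of the terms with nonzero first coordinate, and let $w$ be the sum of the others. The generators in $v$ have integer first coordinates of the same sign, so $\|v\|_\infty\le\hat a|x_1-\xi|$. Put $x'=p'+w$. By Lemma~\ref{lem:exchange} and~\eqref{eq:slope},
$$
f(x')\le f(x)+\nu-f(p'+v)\le f(x)+\hat a\gamma|x_1-\xi|.
$$
This proves the claim.

Assume now that~\eqref{eq:move} holds. The restriction $f'$ of $f$ to $x_1=\xi$ is a function of $n-1$ variables in the same class, and $\gamma(f')\le\gamma$. For $C$ large enough, induction gives a $(t,B')$-chain for $f'$ at $(r_2,\dots,r_n)$, where $B'=t^{C'}$ and $C'$ is the constant for $n-1$. Denote its functions by $u_2,\dots,u_s$ and its weights by $\gamma_2,\dots,\gamma_s\le t\gamma$.

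Let $\psi$ be any right-hand side of~\eqref{eq:chain1} or~\eqref{eq:chain2} in this chain, regarded as a function on $\R^n$ that does not depend on $x_1$. Each $u_j$ is $(B'/t)$-Lipschitz, so $\psi$ is $nB'^2\gamma$-Lipschitz. From~\eqref{eq:move} and $f(x')\ge\psi(x')$ we obtain
$$
f(x)\ge\psi(x)-(nB'^2+1)\hat a\gamma|x_1-\xi|=\psi(x)-(nB'^2+1)\hat aW\gamma_1|u_1(x)|.
$$
Hence $u_1,\dots,u_s$ is a $(t,B)$-chain for every $B\ge(nB'^2+1)\hat aW$. Returning to the original coordinates multiplies the norms $\|h_i\|_1$ by at most a moderate factor. Since $t\ge a$, all these bounds are at most $t^C$ for $C$ large enough.
\end{proof}

\section{Mixed-integer hull up to a tolerance}\label{sec:tolerance}

We now consider an arbitrary compact convex set. The tolerance lets us bound a valid inequality from below by a Lipschitz function of $x$. Dirichlet's approximation theorem then shows that this function is bounded away from zero on $\Z^n$.

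\begin{proof}[Proof of Theorem~\ref{thm:tolerance}]
We may assume that $K\ne\emptyset$. Let $\Lambda=\lceil2/\epsilon\rceil$ and $a=\Lambda^n$. With $C$ from Theorem~\ref{thm:chains}, put $t=a^C$ and $B=t^C$. Let $\cF$ be the family from Theorem~\ref{thm:core}, and set $Q=K[\cF]$. Since $\Lambda\le\epsilon^{-3}$, the number of copies is as claimed. We already know that $K_{MI}\subseteq Q\subseteq K$.

The set $K^\epsilon_{MI}$ is compact and convex, and possibly empty. It therefore suffices to show that every affine $\ell$ that is nonnegative on $K_{MI}^\epsilon$ is nonnegative on $Q$. This is clear if $\ell\ge0$ on $K$. Otherwise scale $\ell$ so that its minimum on $K$ is $-1$, and define
$$
f(\xi)=\min\{\ell(x,y)+\Lambda\|x-\xi\|_\infty:(x,y)\in K\}\qquad(\xi\in\R^n).
$$
This function is convex and $\Lambda$-Lipschitz, and it has bounded sublevel sets. It attains its minimum $-1$ at some point $p$, and $\ell(x,y)\ge f(x)$ on $K$.

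If $\xi$ is within distance $1/\Lambda$ of $\Z^n$, then $f(\xi)\ge0$. Indeed, for $(x,y)\in K$, either the penalty term is at least one, or $x$ is within distance $2/\Lambda\le\epsilon$ of $\Z^n$ and $\ell(x,y)\ge0$.

Let $k\in\Z^n$. By Dirichlet's theorem there is a $j\in\{1,\dots,a\}$ such that $\frac ja(p-k)$ is within distance $1/\Lambda$ of $\Z^n$. Since $f(k)\ge0$, we get
$$
0\le f\bigl(k+\tfrac ja(p-k)\bigr)\le\bigl(1-\tfrac ja\bigr)f(k)-\tfrac ja\le f(k)-\tfrac1a.
$$
Hence $f$ is $a$-robust. Theorems~\ref{thm:chains} and~\ref{thm:core} give $\ell\ge0$ on $Q$.
\end{proof}

\section{Mixed-integer hull from bounded subdeterminants}\label{sec:exact}

We turn to exact formulations. Let $\Delta\ge2$ be an integer. We call a polytope $P\subseteq\R^n\times\R^d$ \emph{$\Delta$-tame} if $\proj_x(F)$ is a $\Delta$-polytope for every face $F$ of $P$, including $P$ itself.

\begin{example}\label{ex:tame}
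The following polytopes are $\Delta$-tame.

(a) Polytopes with $n=1$ in which the $x$-coordinate of every vertex is a fraction with denominator at most $\Delta$. Each face projects to an interval between two such fractions.

(b) Polytopes $\{z:Az\le b\}$ with $A,b$ integral and all subdeterminants of $A$ at most $\Delta$ in absolute value. A face is given by an integral system $A_1x+A_2y\le b'$ whose rows are rows of $A$ up to sign. Its projection is described by the inequalities $\lambda^TA_1x\le\lambda^Tb'$, where $\lambda$ runs over the extreme rays of $\{\lambda\ge0:\lambda^TA_2=0\}$. Such a ray is supported on $k+1$ rows of $A_2$ of rank $k$, for some $k\ge0$. We scale it so that its entries are the signed $k\times k$ minors of $k$ independent columns of these rows. Then $\lambda^Tb'$ is an integer. By Laplace expansion, each entry of $\lambda^TA_1$ is a subdeterminant of $(A_1,A_2)$ up to sign.

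(c) Polytopes $\{(x,y_1,\dots,y_s):A^i(x,y_i)\le b^i,\ i=1,\dots,s\}$ in which each pair $A^i,b^i$ is as in~(b). The projection of a face is an intersection of projections of faces of the $s$ blocks, and the argument in~(b) applies to each of them. The subdeterminants of the whole system may be exponential in $s$.
\end{example}

\begin{theorem}[Mixed-integer hull of a tame polytope]\label{thm:tame}
If $P\subseteq[0,2^L]^n\times\R^d$ is a $\Delta$-tame polytope, then $P_{MI}$ has a formulation with at most $L^c\Delta^{c_n\log L/\log\log L}$ copies of $P$.
\end{theorem}

\begin{proof}
We may assume that $P\ne\emptyset$. With $C$ from Theorem~\ref{thm:chains}, let $t=\Delta^C$ and $B=t^C$, and take $\cF$ from Theorem~\ref{thm:core}. Let $\ell$ be affine and nonnegative on $P_{MI}$, and put $f(x)=\inf\{\ell(x,y):(x,y)\in P\}$. This is a polyhedral convex function with domain $\proj_x(P)$, and it is nonnegative on $\Z^n$.

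Every $\bar x\in\dom f$ has a subgradient $w$. The face of $P$ that minimizes $\ell(x,y)-w^Tx$ projects to a set that contains $\bar x$ and on which $f$ is affine. Hence $f$ is $\Delta$-tame. By Theorems~\ref{thm:chains} and~\ref{thm:core}, $\ell\ge0$ on $P[\cF]$. Therefore $P[\cF]=P_{MI}$.
\end{proof}

For fixed $n$ and $\Delta$, this already gives formulations of size polynomial in the encoding size. To remove the dependence on $b$, we split off an integral Minkowski summand. We use the classical fact that a polytope depends linearly on its right-hand side within a type cone~\cite{mcmullen}. Write $P(b)=\{z:Az\le b\}$.

\begin{lemma}[Reduction to a small right-hand side]\label{lem:rhs}
Let $A$ and $b$ be as in Theorem~\ref{thm:subdet}, and suppose that $P(b)$ is a nonempty polytope. There are $b',b''\in\Z^m$ with $\|b'\|_\infty\le m(m+1)\,\Delta!\,(m\Delta)^m$ such that
$$
P(b)_{MI}=P(b')_{MI}+P(b'').
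$$
\end{lemma}

\begin{proof}
Put $e=n+d$, and note that $e\le m$. Fix a closed orthant of $\R^m$ containing $b$. Let $\Gamma$ be the cone of all $\beta$ in this orthant such that $AA_I^{-1}\beta_I\le\beta$ for every basis $I$ that is feasible for $b$. Each objective has a basis that is dual feasible and is feasible for $b$. This basis is optimal for all $\beta\in\Gamma$. Thus the support function of $P(\beta)$ is linear in $\beta\in\Gamma$, and $\beta\mapsto P(\beta)$ takes nonnegative combinations in $\Gamma$ to Minkowski combinations.

After multiplication by $|\det A_I|$, the inequalities of $\Gamma$ have integer coefficients of absolute value at most $\Delta$. So $\Gamma$ is generated by integer vectors with entries at most $(m\Delta)^m$ in absolute value. We multiply these vectors by $\Delta!$, which makes the corresponding polytopes integral. By Carath\'eodory's theorem, $b=\sum_j\mu_j\beta^j$ with $\mu_j\ge0$ and at most $m$ of the scaled vectors $\beta^j$. Let
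$$
\nu_j=\max\{0,\lfloor\mu_j\rfloor-e\},\qquad b''=\sum_j\nu_j\beta^j,\qquad b'=b-b''.
$$
Since $0\le\mu_j-\nu_j<e+1$, the vector $b'$ satisfies the stated bound.

For a polytope $K\subseteq\R^e$, an integral polytope $R\subseteq\R^e$, and $\mu\ge e+1$, we have
$$
(K+\mu R)_{MI}=(K+(\mu-1)R)_{MI}+R.
$$
The inclusion $\supseteq$ holds because the vertices of $R$ are integral. For the converse, a point of $\mu R$ is a nonnegative combination of at most $e+1$ vertices of $R$ with total weight $\mu$. One of them has weight at least one, and subtracting it preserves the integrality of $x$. Applying this identity $\nu_j$ times with $R=P(\beta^j)$, for each $j$, proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subdet}]
We may assume that $\Delta\ge2$ and $P_{MI}\ne\emptyset$. By~\cite[Lemma~2]{how} and its proof, $P_{MI}=(P\cap Z)_{MI}+\rec(P)$ for a sufficiently large box $Z$ with integral vertices. The box constraints preserve the bound on the subdeterminants, and $\rec(P)$ is given by $m$ inequalities. After replacing $m$ by $m+2(n+d)$, we may therefore assume that $P$ is a polytope.

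By Lemma~\ref{lem:rhs}, $\xc(P_{MI})\le\xc(P(b')_{MI})+m$. The vertices of $P(b')$ have coordinates of absolute value at most $m\Delta\|b'\|_\infty$. Hence an integral translate of $P(b')$ lies in $[0,2^L]^{n+d}$ with $L=O_\Delta(m^2)$. It is $\Delta$-tame by Example~\ref{ex:tame}(b). Since $\Delta^{c_n\log L/\log\log L}=O_{n,\Delta}(L)$, Theorem~\ref{thm:tame} gives the result.
\end{proof}

Theorem~\ref{thm:tame} also applies to some problems with many integer variables. Eisenbrand and Rothvoss~\cite{er} reduce two-stage stochastic integer programs to mixed-integer programs in which only the first stage is integral. We can now remove these last integer variables and keep the size linear in the number of scenarios.

\begin{corollary}[Two-stage integer hull]
Let $U_i,V_i\in\Z^{k\times k}$ have entries of absolute value at most $\Delta$. Let $b_i,\bar x,\bar y_i\in\Z^k$ with $\|\bar x\|_\infty\le2^L$, and let $X$ be the set of integer points $(x,y_1,\dots,y_s)$ with
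$$
0\le x\le\bar x,\qquad U_ix+V_iy_i=b_i,\quad0\le y_i\le\bar y_i\quad(i=1,\dots,s).
$$
Then $\xc(\conv(X))=O_{k,\Delta}(sL^c)$.
\end{corollary}

\begin{proof}
By~\cite[Theorem~1 and Remark~1]{er}, every integer matrix $V$ admits a positive integer $D$ and integer matrices $G,H$ with the following property. For each residue class modulo $D$ there is an integer vector $g$ such that, for all $\beta$ in the class, the integer hull of $\{y:Vy\le\beta\}$ is $\{y:Gy\le g+H\beta\}$.

We apply this to the constraints on $y_i$, whose right-hand side $\beta_i(x)$ is an integral affine function of $x$. Only $O_{k,\Delta}(1)$ different matrices can occur, so we may use a common modulus $D=O_{k,\Delta}(1)$. For $r\in\{0,\dots,D-1\}^k$ and $w\in\Z^k$, the class of $\beta_i(r+Dw)$ depends only on $i$ and $r$. Let $P^r$ be the polytope of all $(w,y_1,\dots,y_s)$ with
$$
w\ge0,\quad r+Dw\le\bar x,\qquad G_iy_i\le g_{i,r}+H_i\beta_i(r+Dw),\quad0\le y_i\le\bar y_i\quad(i=1,\dots,s).
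$$
We take $w$ as the integer variables. The substitution $x=r+Dw$ maps $P^r_{MI}$ onto the convex hull of the points of $X$ with $x\equiv r\pmod D$. The polytope $P^r$ has $O_{k,\Delta}(s)$ inequalities, and it is $O_{k,\Delta}(1)$-tame by Example~\ref{ex:tame}(c). We apply Theorem~\ref{thm:tame} to each $P^r$ and combine the $D^k$ formulations by~\cite{balas}.
\end{proof}

\begin{remark}
For fixed $n$, the bounds in Theorems~\ref{thm:tolerance} and~\ref{thm:tame} remain polynomial in $L$ as long as $1/\epsilon$ and $\Delta$ are polylogarithmic in $L$. They are quasi-polynomial when these parameters are polynomial in $L$. We do not know whether the number of copies can be made polynomial in $L$ and $1/\epsilon$, or in $L$ and $\Delta$, simultaneously. This would follow from a version of Lemma~\ref{lem:first} with $|\cS|\le(M/\eta)^{O(1)}$.
\end{remark}

\begin{thebibliography}{99}
\small

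\bibitem{balas} E.~Balas. Disjunctive programming: properties of the convex hull of feasible points. \emph{Discrete Appl. Math.}, 89:3--44, 1998.

\bibitem{barvinok} A.~Barvinok. \emph{A Course in Convexity}. American Mathematical Society, 2002.

\bibitem{btn} A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the second-order cone. \emph{Math. Oper. Res.}, 26:193--205, 2001.

\bibitem{bn26} A.~Bhardwaj and V.~Narayanan. Split cuts in fixed integer dimensions. arXiv:2611.02169, 2026.

\bibitem{cwz} A.~Cevallos, S.~Weltge, and R.~Zenklusen. Lifting linear extension complexity bounds to the mixed-integer setting. In \emph{Proc. SODA}, 2018. arXiv:1712.02176.

\bibitem{cdew} M.~Conforti, M.~Di~Summa, F.~Eisenbrand, and L.~A. Wolsey. Network formulations of mixed-integer programs. \emph{Math. Oper. Res.}, 34:194--209, 2009.

\bibitem{cgst} W.~Cook, A.~M.~H. Gerards, A.~Schrijver, and \'E.~Tardos. Sensitivity theorems in integer linear programming. \emph{Math. Program.}, 34:251--264, 1986.

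\bibitem{chkm} W.~Cook, M.~Hartmann, R.~Kannan, and C.~McDiarmid. On integer points in polyhedra. \emph{Combinatorica}, 12:27--37, 1992.

\bibitem{disumma} M.~Di~Summa. On a class of mixed-integer sets with a single integer variable. \emph{Oper. Res. Lett.}, 38, 2010.

\bibitem{er} F.~Eisenbrand and T.~Rothvoss. A parameterized linear formulation of the integer hull. arXiv:2501.02347, 2025.

\bibitem{ffgt} Y.~Faenza, S.~Fiorini, R.~Grappe, and H.~R. Tiwary. Extended formulations, nonnegative factorizations, and randomized communication protocols. \emph{Math. Program.}, 153:75--94, 2015.

\bibitem{fwk} J.~Feldman, M.~J. Wainwright, and D.~R. Karger. Using linear programming to decode binary linear codes. \emph{IEEE Trans. Inform. Theory}, 51:954--972, 2005.

\bibitem{how} R.~Hildebrand, T.~Oertel, and R.~Weismantel. Note on the complexity of the mixed-integer hull of a polyhedron. arXiv:1412.2520, 2014.

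\bibitem{kp} V.~Kaibel and K.~Pashkovich. Constructing extended formulations from reflection relations. In \emph{Proc. IPCO}, 2011.

\bibitem{kkt} P.~Kolman, M.~Kore\v{c}ek, and H.~R. Tiwary. Virtual extended formulations from efficient optimization. arXiv:2612.21167, 2026.

\bibitem{lenstra} H.~W. Lenstra, Jr. Integer programming with a fixed number of variables. \emph{Math. Oper. Res.}, 8:538--548, 1983.

\bibitem{mcmullen} P.~McMullen. Representations of polytopes and polyhedral sets. \emph{Geom. Dedicata}, 2:83--99, 1973.

\bibitem{msw} K.~Murota, H.~Saito, and R.~Weismantel. Optimality criterion for a class of nonlinear integer programs. \emph{Oper. Res. Lett.}, 32:468--472, 2004.

\bibitem{nisan} N.~Nisan. The communication complexity of threshold gates. In \emph{Combinatorics, Paul Erd\H{o}s is Eighty}, volume~1, pages 301--315, 1993.

\bibitem{rothvoss} T.~Rothvoss. The matching polytope has exponential extension complexity. \emph{J. ACM}, 64(6), Article~41, 2017.

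\bibitem{sa} H.~D. Sherali and W.~P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM J. Discrete Math.}, 3:411--430, 1990.

\bibitem{vn} J.~P. Vielma and G.~L. Nemhauser. Modeling disjunctive constraints with a logarithmic number of binary variables and constraints. \emph{Math. Program.}, 128:49--72, 2011.

\end{thebibliography}

\end{document}
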